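# Nyström Methods Saturate for Every Subsampling Technique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Rosasco proved optimal rates for Nyström stochastic gradient methods when the target has regularity $\zeta\le 1/2$, and conjectured that another subsampling technique would cover larger $\zeta$. We determine what any technique can achieve. Our lower bounds apply to every predictor that evaluates the kernel $m$ times at the test point, even if it picks its landmarks adaptively among the $n$ training inputs and combines the values nonlinearly. For Gaussian inputs with covariance eigenvalues $j^{-a}$, for a class of radial kernels including the Gaussian and Matérn kernels, and for *every* nonzero target with $\zeta\ge1/2$, the best error has exact order $m^{-2a}\log^{1-2a}(en/m)$ once $m$ exceeds a power of $\log n$. Under the usual regularity and capacity conditions, the minimax error has exact order $n^{-(2\zeta+1)/(2\zeta+\gamma+1)}+m^{-\min(2\zeta+1,2)/\gamma}$, and a Nyström stochastic gradient method attains it. At the original subsampling level, the conjecture is therefore true if and only if $\gamma(2\zeta+1)\le2$.

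## 1 Introduction

A regression method receives $n$ input–output pairs and must return a predictor with small mean-squared error on new inputs. With regularity exponent $\zeta$ and capacity exponent $\gamma$, kernel methods reach the minimax rate $n^{-(2\zeta+1)/(2\zeta+\gamma+1)}$ [3, 4]. Their predictors, however, are expansions over all training inputs. Nyström subsampling [21] keeps only $m$ of these inputs, called landmarks, and $m$ then governs the cost of training, storage and prediction.

For $\zeta\le1/2$, the minimax rate survives with $m\simeq n^{1/(2\zeta+\gamma+1)}\log n$ uniform landmarks. Rudi, Camoriano and Rosasco [15] proved this for ridge regression, and Lin and Rosasco [12] for their Nyström stochastic gradient method (NySGM). The restriction on $\zeta$ is expected for ridge regression, which saturates even without subsampling. Gradient methods do not, and it is conjectured in [12, Section 4] that a different subsampling technique would remove the restriction. Lin and Cevher [11] later obtained optimal rates for $\zeta>1/2$, but with a subsampling level that *increases* with $\zeta$. One could still hope to avoid this increase by choosing the landmarks from the labels, by choosing them anew for each test point, or by using a nonlinear read-out.

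In this paper, we show that none of these devices removes saturation. The obstruction is present for standard kernels, a fixed Gaussian input distribution and every nonzero smooth target. In that setting, the freedom to select $m$ landmarks out of $n$ is worth exactly a power of $\log(en/m)$. We also find the minimax error as a function of $n$ and $m$, up to constants. The subsampling level needed for optimal rates turns out to be smallest at $\zeta=1/2$.

The main lower bound is geometric. The distances from a test point to $m$ landmarks do not change when the point is rotated about the affine hull of the landmarks. Such rotations do change its norm, and we prove that every nonzero smooth target responds to this change at first order.

Section 2 introduces the setting and Section 3 states the results. Section 4 compares them with earlier work. The proofs are in Section 5 and the appendix.

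## 2 Learning with a Limited Number of Kernel Evaluations

### 2.1 Learning Problems

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d. sample from a distribution $\rho$ on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. The excess risk of a predictor $\hat f$ is $\|\hat f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2_\rho=L^2(\rho_X)$.

Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $H_K$. With $K_x=K(x,\cdot)$, the covariance operator on $H_K$ and the integral operator on $L^2_\rho$ are
$$\mathcal T=\int K_x\otimes K_x\,d\rho_X(x),\qquad \mathcal Lw=\int K_x\,w(x)\,d\rho_X(x).$$

### 2.2 Nyström Stochastic Gradient Method

A subsampling technique selects a set $S\subset[n]=\{1,\dots,n\}$ with $|S|\le m$. Let $P$ be the orthogonal projection onto $\operatorname{span}\{K_{x_i}:i\in S\}$. With step-size $\eta$ and mini-batch size $b$, NySGM starts from $f_0=0$ and iterates
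$$f_{t+1}=f_t-\frac{\eta}{b}\sum_{i=bt+1}^{b(t+1)}\big(f_t(x_{j_i})-y_{j_i}\big)PK_{x_{j_i}},\qquad 0\le t<T,$$
where the $j_i$ are independent and uniform on $[n]$.

### 2.3 Query Rules

Our lower bounds concern a much larger class of predictors.

**Definition 2.1.** An *$m$-query rule* is given $K$, the sample $\mathbf z$ and an independent random seed $\mathbf J$. For a test input $x$, it chooses indices $i_1,\dots,i_m\in[n]$ one at a time and receives $K(x,x_{i_l})$ after each choice. Each index, and the final prediction $\hat f(x)$, is a measurable function of $\mathbf z$, $\mathbf J$ and the answers received so far.

Training time and memory are unrestricted. Every Nyström method with at most $m$ landmarks from the sample is an $m$-query rule, however it selects the landmarks and fits the coefficients.

## 3 Generalization Error Bounds

We write $\lesssim$ and $\simeq$ for inequalities up to constants independent of $n$ and $m$. The first theorem concerns one fixed learning problem.

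**Assumption 1.** $X=\ell^2$ and $K(x,x')=\phi(\|x-x'\|^2)$, where $\phi(t)=\int e^{-\alpha t}d\pi(\alpha)$ for a probability measure $\pi$ on $(0,\infty)$.

This covers the Gaussian, Laplace, Matérn and inverse multiquadric kernels.

**Assumption 2.** $\rho_X=N(0,\Sigma)$, where $\Sigma=\operatorname{diag}(\sigma_j)$ and $\sigma_j\simeq j^{-a}$ for some $a>1$.

**Theorem 3.1.** *Under Assumptions 1 and 2, let $f_\rho=\mathcal Lw\ne0$ for some $w\in L^2_\rho$, and put*
$$\varepsilon_{n,m}=m^{-2a}\,\log^{1-2a}(en/m).$$
*There are $c,C,n_0>0$, depending only on $\phi,\Sigma,w$, such that the following hold for $n\ge n_0$.*

*I) Let $1\le m\le n$. With probability at least $1-1/n$ over the sample, every $m$-query rule, even one that knows $\rho$, satisfies*
$$\mathbb E_{\mathbf J}\|\hat f-f_\rho\|_\rho^2\ge c\,\varepsilon_{n,m}.$$

*II) Let $(\log n)^{\frac{2a-1}{2a-2}}\le m\le n$. Some $m$-query rule that knows $\rho$ satisfies $\mathbb E\|\hat f-f_\rho\|_\rho^2\le C\varepsilon_{n,m}$.*

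The condition $f_\rho=\mathcal Lw$ is the regularity condition with $\zeta=1/2$, and it holds for all smoother targets. Thus the top eigenfunction of $\mathcal L$ is, up to a constant, as hard to evaluate as any other such target. The case $n=m$ describes $m$ landmarks drawn without selection, where the best error is of order $m^{-2a}$. Selection from a pool of size $n$ gains exactly the factor $\log^{2a-1}(en/m)$.

Part II shows that the lower bound is sharp, but its rule is not a learning algorithm. The next theorem treats learning, under a normalized form of the conditions in [12].

**Assumption 3.** $|y|\le1$ almost surely. For some $\zeta\ge0$, $f_\rho=\mathcal T^\zeta g$ with $\|g\|_{H_K}\le1$. For some $\gamma\in(0,1]$,
$$\mathcal N(\lambda):=\operatorname{tr}\big(\mathcal T(\mathcal T+\lambda)^{-1}\big)\le2\lambda^{-\gamma}\quad\text{for all }\lambda>0.\tag{3.1}$$

Put $r=\zeta+1/2$. The condition on $f_\rho$ is equivalent to $f_\rho=\mathcal L^rg_0$ with $\|g_0\|_\rho\le1$.

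**Theorem 3.2.** *Let $1\le m\le n$ and*
$$\mathcal R_{n,m}=n^{-\frac{2\zeta+1}{2\zeta+\gamma+1}}+m^{-\frac{\min(2\zeta+1,\,2)}{\gamma}}.$$
*The following hold with constants depending only on $\zeta$ and $\gamma$.*

*I) For every $K$, one can select at most $m$ landmarks, in polynomial time and without the labels, so that NySGM with $\eta=1$, $T=\lceil n^{1/(2r+\gamma)}\rceil$ and $b=\lceil T^{2r}\log(eT)\rceil$ satisfies $\mathbb E\|f_T-f_\rho\|_\rho^2\lesssim\mathcal R_{n,m}$ under Assumption 3.*

*II) For every $K$ as in Assumption 1 and every $m$-query rule, some $\rho$ satisfying Assumption 3 has $\mathbb E\|\hat f-f_\rho\|_\rho^2\gtrsim\mathcal R_{n,m}$.*

The conjecture in [12] does not name a subsampling level. Since $m=n$ amounts to no subsampling, we read it at the level used in that paper. Part I of the next corollary answers it at every other level too.

**Corollary 3.3.** *I) The rate $n^{-2r/(2r+\gamma)}$ is attainable uniformly under Assumption 3 if and only if*
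$$m\gtrsim n^{\frac{\gamma\max(1,\,\zeta+1/2)}{2\zeta+\gamma+1}}.$$

*II) Let $m\simeq n^{1/(2\zeta+\gamma+1)}\log n$. Some subsampling technique gives NySGM this rate if $\gamma(2\zeta+1)\le2$. Otherwise every $m$-query rule loses a power of $n$.*

*III) In the latter case, take the Gaussian kernel, or any kernel of Assumption 1 if $\gamma=1$. There is a single $\rho_X$ satisfying (3.1) on which a power of $n$ is lost for every nonzero target of regularity $\zeta$.*

For $\gamma=1$, the capacity-independent case in whose discussion the conjecture appears, it fails for every $\zeta>1/2$. The necessary level falls from $n^{1/2}$ at $\zeta=0$ to $n^{1/3}$ at $\zeta=1/2$, and returns to $n^{1/2}$ as $\zeta\to\infty$.

## 4 Discussions

We begin with upper bounds, which Table 1 summarizes. Lin and Cevher [11] treat projected regularized algorithms for all $\zeta$, and their journal paper also studies stochastic gradient methods. Wang and Wang [19] extend the analysis of regularized algorithms to rougher targets. The exponent in Theorem 3.2 (I) is already in [11]. Our upper bound removes the logarithm by sparsification [2, 6], much as was done for sampling recovery in [7]. Our main contributions are Theorem 3.1 and the matching lower bound for all query rules.

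| Result | Landmarks | Regularity | Subsampling level |
|---|---|---|---|
| [12, 15] | uniform | $r\le1$ | $n^{1/(2r+\gamma)}\log n$ suffices |
| [12, 15] | leverage scores | $r\le1$ | $n^{\gamma/(2r+\gamma)}\log n$ suffices |
| [11] | leverage scores | $r\ge1$ | $n^{\gamma r/(2r+\gamma)}\log n$ suffices |
| This paper | best possible, adaptive | all $r\ge1/2$ | $n^{\gamma\max(1,r)/(2r+\gamma)}$ is necessary and sufficient |

*Table 1: Subsampling levels for optimal rates, with $r=\zeta+1/2$.*

We turn to lower bounds. Counting dimensions bounds the error of a fixed $m$-dimensional space from below by $m^{-2r/\gamma}$, which cannot detect saturation. Saturation is known for ridge regression with and without noise [10, 13], but those theorems concern a specific estimator. The closest result in approximation theory is due to Wenzel [20]. For Sobolev kernels, he shows that a function approximated beyond the doubled order along every quasi-uniform sequence of centers must vanish. His approximants are linear combinations of kernel sections, and the statement does not rule out one well-chosen sequence of centers. Kernel queries during *training* are bounded from below in [5, 8]. We know of no earlier saturation theorem for adaptive, nonlinear prediction.

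Several ideas in the proofs come from elsewhere. The treatment of adaptive linear measurements by rotation invariance is classical in information-based complexity [16]. Lemmas 5.2 and 5.3 follow [1] and [9]. Greedy selection from fresh Gaussian batches is used in sparse regression codes [18]; we run it on shrinking sets of coordinates. The simplex with two weight classes appears in [8], where it serves to bound the cost of computing ridge coefficients. The error decomposition for NySGM and the case $\zeta\le1/2$ follow [12].

Two limitations remain. Our lower bounds use input dimension larger than $m$. This is unavoidable for nonlinear rules, since $d+1$ generic distances determine a point of $\mathbb R^d$. Also, the landmarks are sample points, so synthetic inducing points and methods that read the coordinates of $x$ are not covered.

## 5 Proofs

### 5.1 Notation

We write $f=f_\rho$ and $\Lambda=\log(en/m)$. For $1\le m\le n$ we have $\Lambda\ge1$ and $m\Lambda\ge\log(en)$. The restriction of a sequence $x$ to an index set $I$ is $x_I$, and $P_V^\perp$ is the projection onto $V^\perp$. A *standard Gaussian sequence* $\omega$ has independent $N(0,1)$ entries. In Subsections 5.2–5.4, the assumptions of Theorem 3.1 hold and $n$ is large.

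### 5.2 Preliminary Inequalities

The first lemma expands the target. Its essential conclusion is that the coefficient $p$ of the squared norm cannot vanish identically.

**Lemma 5.1.** *There are maps $p:X\to\mathbb R$ and $v:X\to\ell^2$ such that $\int(p^2+\|v\|^2)\,d\rho_X<\infty$, $p\ne0$ in $L_\rho^2$, and the following holds. For almost every $x$ and every $\tilde x$, with $\Delta=\|\tilde x\|^2-\|x\|^2$ and $h=\Sigma^{1/2}(\tilde x-x)$,*
$$\big|f(\tilde x)-f(x)-p(x)\Delta+2\langle v(x),h\rangle\big|\lesssim\Delta^2+\|h\|^2.\tag{5.1}$$

*Proof.* Let $x'=\Sigma^{1/2}\omega\sim\rho_X$. Its first 17 coordinates have a bounded density, so
$$\sup_x\mathbb E\|x-x'\|^{-16}<\infty.\tag{5.2}$$
The mixture formula gives $|\phi'(t)|\le t^{-1}$ and $|\phi''(t)|\le t^{-2}$. Put
$$\psi_x=\phi'(\|x-x'\|^2)\,w(x'),\qquad p(x)=\mathbb E\psi_x,\qquad v(x)_j=\mathbb E[\psi_x\omega_j].$$
Integrating over $x$ first and using (5.2), we get $\int\mathbb E\psi_x^2\,d\rho_X(x)\lesssim\|w\|_\rho^2$. Since $1,\omega_1,\omega_2,\dots$ are orthonormal, Bessel's inequality gives $p(x)^2+\|v(x)\|^2\le\mathbb E\psi_x^2$. This proves integrability.

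Let $t=\|x-x'\|^2$ and $\tilde t=\|\tilde x-x'\|^2$. Then $\tilde t-t=\Delta-2\sum_jh_j\omega_j$, and
$$|\phi(\tilde t)-\phi(t)-\phi'(t)(\tilde t-t)|\le(\tilde t-t)^2(t^{-2}+\tilde t^{-2}).$$
Multiply by $|w(x')|$ and take expectations. Hölder's inequality with exponents $2,4,4$, together with Gaussian moments and (5.2), gives (5.1).

Finally, let $D(\alpha)=\iint e^{-\alpha\|x-x'\|^2}w(x)w(x')\,d\rho_X\,d\rho_X$, which is nonnegative. Since $\mathcal L$ is positive and $\mathcal Lw\neq0$, we have $\int D\,d\pi=\langle w,\mathcal Lw\rangle_\rho>0$. By Fubini's theorem, which (5.2) justifies, $-\langle w,p\rangle_\rho=\int\alpha D(\alpha)\,d\pi(\alpha)>0$. Hence $p\ne0$. ∎

The next two lemmas are standard and are proved in the appendix.

**Lemma 5.2.** *Let $G$ be an $N\times(n+2)$ matrix of independent centered Gaussians with variances in $[s,C_1s]$. There is $C_0\ge8$, depending only on $C_1$, with the following property. If $N\ge C_0m\Lambda$, then with probability at least $1-n^{-2}$,*
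$$\|Gc\|\ge\tfrac12\sqrt{sN}\,\|c\|$$
*for all vectors $c$ with at most $m$ nonzero entries among their first $n$.*

**Lemma 5.3.** *Let $q\ge4$, and let $W$ be spanned by $\Sigma\omega_1,\dots,\Sigma\omega_{2q}$, where the $\omega_i$ are independent standard Gaussian sequences. Then $\mathbb E\|P_W^\perp\Sigma\|_{HS}^4\lesssim q^{2-4a}$.*

### 5.3 Lower Bound for Every Target

We prove Theorem 3.1 (I). Set
$$N=\lceil C_0m\Lambda\rceil,\quad I=\{N+1,\dots,2N\},\quad s=\tfrac12\min_{j\in I}\sigma_j,\quad\tau=s\sqrt{N/m}.$$
Then $\sigma_j\le C_1s$ on $I$, with $C_1$ independent of $N$. Moreover, $\tau\ge s$ and $\tau^2\simeq\varepsilon_{n,m}$. Split the block $I$ of the test input into independent parts,
$$x_I=u+\xi,\qquad u\sim N(0,\Sigma_I-s\,\mathrm{Id}),\qquad\xi\sim N(0,s\,\mathrm{Id}).$$

Apply Lemma 5.2 to the columns $x_{1,I},\dots,x_{n,I},u,\xi$. By Markov's inequality, with probability at least $1-1/n$ over the sample, its conclusion has conditional probability at least $1-1/n$. Fix such a sample and any $m$-query rule. All probabilities below are conditional on this sample.

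**What the queries reveal.** Reveal $\mathbf J$, $x_{I^c}$, $u$ and $\|\xi\|$. Given these, $\xi$ is uniform on a sphere. In the identity
$$\|x-x_i\|^2=\|(x-x_i)_{I^c}\|^2+\|x_{i,I}-u\|^2+\|\xi\|^2-2\langle\xi,x_{i,I}-u\rangle,$$
only the last term is unknown. Reveal this linear form whenever the rule queries $i$. Let $\mathcal F$ be the $\sigma$-field of everything revealed, so that $\hat f(x)$ is $\mathcal F$-measurable. Let $V\subset\mathbb R^I$ be the span of the vectors $x_{i,I}-u$ over the queried indices.

Each linear form is determined by the information preceding it. A uniform point on a sphere, conditioned on a linear form, is uniform on the corresponding subsphere. By induction on the queries, given $\mathcal F$,
$$\xi=P_V\xi+R\theta,$$
where $P_V\xi$ and $R=\|P_V^\perp\xi\|$ are known, and $\theta$ is uniform on the unit sphere of $V^\perp$. This space has dimension at least $N/2\ge4$.

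Draw $\theta^0,\theta^1,\theta^2$ independently from that sphere, and let $\xi^j$ and $x^j$ be the resulting points. Jointly with $\mathcal F$, each has the law of the original. In particular $x^j\sim\rho_X$, and
$$\mathbb E(\hat f(x)-f(x))^2\ge\mathbb E\operatorname{Var}(f(x)\mid\mathcal F)=\tfrac12\mathbb E\big(f(x^1)-f(x^2)\big)^2.\tag{5.3}$$

**The norm remains uncertain.** Every element of $\xi+V$ is a combination of the columns above with coefficient one on $\xi$. Every element of $u+V$ is a combination of at most $m+1$ columns whose coefficients sum to one. Hence, with probability at least $1-1/n$,
$$R\ge\tfrac12\sqrt{sN},\qquad\|P_V^\perp u\|\ge\tfrac12\sqrt{sN/(m+1)}.\tag{5.4}$$
This event belongs to $\mathcal F$, and on it $2R\|P_V^\perp u\|\ge\tau\sqrt N/3$. Since $\|\xi^1\|=\|\xi^2\|$,
$$\Delta_*:=\|x^1\|^2-\|x^2\|^2=2R\,\langle P_V^\perp u,\theta^1-\theta^2\rangle.$$
A coordinate of $\theta^1$ has density at most $\sqrt N$. On the event (5.4), it follows that $\mathbb P(|\Delta_*|\ge\tau/12\mid\mathcal F,x^0)\ge1/2$.

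By Lemma 5.1, there is $\beta>0$ with $\rho_X(|p|\ge\beta)\ge\beta$. Therefore
$$\mathbb P\big(|p(x^0)\Delta_*|\ge\beta\tau/12\big)\ge(\beta-1/n)/2\ge\beta/3.\tag{5.5}$$

**The other terms are smaller.** Expanding both $f(x^1)$ and $f(x^2)$ around $x^0$ gives
$$f(x^1)-f(x^2)=p(x^0)\Delta_*-2E_1+E_2,\qquad E_1=R\,\langle\Sigma^{1/2}v(x^0)_I,\theta^1-\theta^2\rangle,$$
where $E_2$ collects the two remainders in (5.1).

Given $\mathcal F$ and $x^0$, the second moment of $E_1$ is at most $4C_1sR^2\|v(x^0)_I\|^2/N$. Since $\mathbb ER^2\le sN$, the Cauchy–Schwarz inequality yields
$$\mathbb E|E_1|\lesssim s\Big(\int\sum_{j>N}v(x)_j^2\,d\rho_X\Big)^{1/2}=o(\tau).$$
For the remainders, use $\|x^j\|^2-\|x^0\|^2=2\langle u,\xi^j-\xi^0\rangle$ and the fact that $(u,\xi^j)$ has the law of $(u,\xi)$. This gives
$$\mathbb E|E_2|\lesssim\mathbb E\langle u,\xi\rangle^2+\mathbb E\|\Sigma^{1/2}\xi\|^2\lesssim s^2N\lesssim N^{1-a}\tau=o(\tau).$$
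Both estimates are uniform in the rule, the sample and $m$, because $N\ge\log n$.

By (5.5) and Markov's inequality, $|f(x^1)-f(x^2)|\ge\beta\tau/24$ with probability at least $\beta/4$ for $n\ge n_0$. Inserting this in (5.3) completes the proof. ∎

### 5.4 Matching Upper Bound

The logarithmic gain comes from the following selection lemma.

**Lemma 5.4.** *Let $\log n\le m\le n$, $p\in\mathbb R$ and $v\in\ell^2$. Given $\lfloor n/2\rfloor$ independent inputs $x_i\sim\rho_X$, one can choose coefficients $c_i$, at most $m/2$ of them nonzero, such that $\sum_ic_i=p$ and $e=\Sigma^{1/2}v-\sum_ic_ix_i$ satisfies*
$$\mathbb E\|\Sigma^{1/2}e\|^2\lesssim(p^2+\|v\|^2)\,\varepsilon_{n,m}.$$

*Proof.* Write $x_i=\Sigma^{1/2}\omega_i$ and track the residual sequence $R=v-\sum_ic_i\omega_i$, so that $\Sigma^{1/2}e=\Sigma R$. Start by giving the coefficient $p/l$ to each of $l=\lfloor m/4\rfloor$ inputs. All later updates use the standard Gaussian sequences $(\omega_i-\omega_{i'})/\sqrt2$ formed from fresh pairs of inputs. They preserve $\sum_ic_i=p$.

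**One step.** Put $M=\lfloor n/m\rfloor$ and $q=\lceil\Lambda\rceil$. A step in dimension $d\ge q$ looks at $R'=R_{[d]}$, and does nothing if $R'=0$. Otherwise, among $M$ fresh sequences it takes the one, $\omega$, for which $Z=\langle\omega,R'\rangle/\|R'\|$ is largest in absolute value. It then replaces $R$ by $R-\alpha\omega$, where
$$\alpha=\frac{\|R'\|Z}{Z^2+d}.$$
Given the past and $Z$, the part of $\omega$ orthogonal to $R'$ is still standard Gaussian. The new value of $\|R_{[d]}\|^2$ therefore has conditional mean at most
$$\|R'\|^2-\alpha^2(Z^2+d)=\|R'\|^2\Big(1-\frac{Z^2}{Z^2+d}\Big).\tag{5.6}$$
The maximum of $M$ independent $\chi_1^2$ variables has median $\gtrsim1+\log M\simeq q$. So a step multiplies $\mathbb E\|R_{[d]}\|^2$ by at most $1-c_1q/d$, for an absolute $c_1>0$. By (5.6), it also decreases this quantity by at least $d\,\mathbb E\alpha^2$.

**The schedule.** Fix an integer $B$ with $e^{-c_1B}\le2^{-4a}$. Let $J$ be the largest integer with $16B2^J\le m$. For $j=0,\dots,J$, stage $j$ makes $B2^{J-j}$ steps in dimension $d_j=q2^{J-j}$. Note that $d_0\simeq m\Lambda$. There are at most $m/8$ steps, so the whole construction examines at most $n/2$ inputs and selects at most $m/2$.

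Put $A=\|v\|^2+p^2d_0/l$. Before the first step,
$$\mathbb E\|R_{[d_0]}\|^2\le A,\qquad\mathbb E\|\Sigma R_{>d_0}\|^2\lesssim Ad_0^{-2a}.$$
By the two properties of a step, $\mathbb E\|R_{[d_j]}\|^2\le A_j:=2^{-4aj}A$ throughout stage $j$, and the sum of $\mathbb E\alpha^2$ over that stage is at most $A_j/d_j$.

**The final residual.** It is the sum of three sequences. We bound the expected squared norm of $\Sigma$ applied to each.

1. The first $d_J$ coordinates contribute $\lesssim A_J\simeq Am^{-4a}\lesssim Ad_0^{-2a}$, since $\Lambda\lesssim m$.
2. Take every other coordinate at the moment it leaves the active set $[d_j]$, or initially if its index exceeds $d_0$. These values contribute $\lesssim Ad_0^{-2a}+\sum_jA_jd_j^{-2a}$.
3. What remains is the sum of the terms $-\alpha\,\omega_{>d}$ over all steps. These are martingale differences, so they contribute at most $\sum_j(A_j/d_j)\sum_{i>d_j}\sigma_i^2\lesssim\sum_jA_jd_j^{-2a}$.

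Since $A_jd_j^{-2a}=2^{-2aj}Ad_0^{-2a}$, the total is $\lesssim Ad_0^{-2a}\lesssim(p^2+\|v\|^2)\Lambda(m\Lambda)^{-2a}$. ∎

*Proof of Theorem 3.1 (II).* As $\phi$ is strictly decreasing, a query at $x_i$ reveals
$$D_i=\|x-x_i\|^2-\|x_i\|^2=\|x\|^2-2\langle x,x_i\rangle.$$
The rule has two rounds. The first finds a point near $x$, and the second estimates the linear part of the expansion (5.1) around that point.

**First round.** Let $q=\lfloor m/8\rfloor$ and query $x_1,\dots,x_{4q}$. Differences of the $D_i$ give $Y=(\langle x,x_{2i}-x_{2i-1}\rangle)_{i\le2q}$. The span $W$ of the vectors $\Sigma^{1/2}(x_{2i}-x_{2i-1})$ has the law in Lemma 5.3.

Condition on the training inputs and put $x^*=\mathbb E[x\mid Y]$. Then $x-x^*$ is independent of $Y$ and Gaussian, with covariance $\Sigma^{1/2}P_W^\perp\Sigma^{1/2}\preceq\Sigma$. Using its seed, the rule adds to $x^*$ an independent copy of $x-x^*$, and obtains a point $\bar x\sim\rho_X$.

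Let $h=\Sigma^{1/2}(x-\bar x)$ and $\Delta=\langle x-\bar x,x+\bar x\rangle$. The centered Gaussian vectors $x-\bar x$ and $x+\bar x$ are independent, and the second has covariance at most $4\Sigma$. Hence $\mathbb E\Delta^4\le48\,\mathbb E\|h\|^4$. Also,
$$\mathbb E\|h\|^4\le3(\mathbb E\|h\|^2)^2=12\|P_W^\perp\Sigma\|_{HS}^4.$$
Now average over the inputs. With $p=p(\bar x)$, $v=v(\bar x)$ and $U(z)=p\|z\|^2-2\langle\Sigma^{1/2}v,z\rangle$, Lemmas 5.1 and 5.3 give
$$\mathbb E\big(f(x)-f(\bar x)-U(x)+U(\bar x)\big)^2\lesssim m^{2-4a}\lesssim\varepsilon_{n,m}.\tag{5.7}$$
The last step uses $m^{2a-2}\ge\Lambda^{2a-1}$.

**Second round.** Apply Lemma 5.4 to $(p,v)$ and the last $\lfloor n/2\rfloor$ inputs, which are independent of $\bar x$. Query the selected inputs and compute
$$\hat U=\sum_ic_iD_i-2\langle e,x^*\rangle=U(x)+2\langle e,x-x^*\rangle.$$
Given the training inputs, $e$ is a function of $\bar x$, and so it is independent of $x-x^*$. Therefore
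$$\mathbb E(\hat U-U(x))^2\le4\,\mathbb E\|\Sigma^{1/2}e\|^2\lesssim\varepsilon_{n,m}\int(p^2+\|v\|^2)\,d\rho_X.$$
The prediction $f(\bar x)-U(\bar x)+\hat U$ uses at most $m$ queries, and by (5.7) it has the stated error. ∎

### 5.5 Error Bounds for NySGM

We prove Theorem 3.2 (I). Norms without a subscript now refer to $H_K$. Put
$$\mathcal T_{\mathbf x}=\frac1n\sum_iK_{x_i}\otimes K_{x_i},\qquad\lambda=1/T,\qquad\mu_0=\lambda^{\max(1,r)}.$$
Each iteration is a contraction followed by a shift of norm at most one. Hence $\|f_T-f\|_\rho\le T+1$ always, and we may assume that $n$ is large.

We use three known facts.

(a) If $0<t\le\|\mathcal T\|$ and $n\ge8t^{-1}\log\frac{8}{t\delta}$, then with probability at least $1-\delta$,
$$\|(\mathcal T+t)^{-1/2}(\mathcal T-\mathcal T_{\mathbf x})(\mathcal T+t)^{-1/2}\|\le2/3.$$
See [12, Remark 5.3], following [15].

(b) If $B=\sum_{i\le n}a_i\otimes a_i$ has norm at most $1$ and trace at most $2k$, with $k\ge1$, then one can compute in polynomial time weights $s_i\ge0$, at most $C_2k$ of them nonzero, with $\|B-\sum_is_i\,a_i\otimes a_i\|\le1/2$. The constant $C_2$ is absolute [6].

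(c) Heinz's inequality: $\|B^tDC^t\|\le\|BDC\|^t\|D\|^{1-t}$ for bounded operators with $B,C\succeq0$ and $0\le t\le1$.

Since $\max(1,r)<2r+\gamma$, fact (a) shows that with probability at least $1-n^{-3}$,
$$\mathcal T+t\preceq3(\mathcal T_{\mathbf x}+t)\quad\text{for all }t\ge\mu_0.\tag{5.8}$$
(If $\mu_0>\|\mathcal T\|$, this holds trivially.) The complementary event contributes $O(1/n)$ to the risk. Below we bound the error on the event (5.8).

**Landmarks.** If $m<C_2$, take no landmarks; the error is then at most $1\lesssim\mathcal R_{n,m}$. Otherwise, with $\lambda_j(\cdot)$ denoting eigenvalues, let
$$k=\lfloor m/C_2\rfloor,\qquad\mu=\mu_0+\frac1k\sum_{j>k}\lambda_j(\mathcal T_{\mathbf x}).$$
Fact (b) applies to $a_i=n^{-1/2}(\mathcal T_{\mathbf x}+\mu)^{-1/2}K_{x_i}$. Take as landmarks the inputs with $s_i>0$. If $h\in H_K$ vanishes on them, testing (b) against $(\mathcal T_{\mathbf x}+\mu)^{1/2}h$ gives $\langle h,\mathcal T_{\mathbf x}h\rangle\le\frac12\langle h,(\mathcal T_{\mathbf x}+\mu)h\rangle$. With $Q=I-P$ and (5.8), we get
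$$\|Q\mathcal T_{\mathbf x}^{1/2}\|^2\le\mu,\qquad\|Q\mathcal T^{1/2}\|^2\le6\mu.\tag{5.9}$$

Let $\Pi$ project onto the complement of the top $k$ eigenvectors of $\mathcal T$. Then $\sum_{j>k}\lambda_j(\mathcal T_{\mathbf x})\le\frac1n\sum_i\|\Pi K_{x_i}\|^2$. This is an average of i.i.d. variables in $[0,1]$ with mean $\sum_{j>k}\lambda_j(\mathcal T)\lesssim k^{1-1/\gamma}$. Here we used $\lambda_j(\mathcal T)\le(4/j)^{1/\gamma}$, from (3.1), if $\gamma<1$, and $\operatorname{tr}\mathcal T\le1$ if $\gamma=1$. Hence $\mathbb E\mu^2\lesssim\mu_0^2+m^{-2/\gamma}+n^{-2}$, and by Jensen's inequality
$$\mathbb E\mu^{2\min(r,1)}\lesssim\mathcal R_{n,m}.\tag{5.10}$$

**Error decomposition.** Put $A=P\mathcal T_{\mathbf x}P$, $G_t=\sum_{j<t}(I-A)^j$ and $\|h\|_*=\|(A+\lambda)^{1/2}h\|$. By (5.8), $\|h\|_\rho\le\sqrt3\|h\|_*$ on the range of $P$. For $t\le T$ and fixed $\alpha\ge0$, spectral calculus gives
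$$\|(A+\lambda)^\alpha(I-A)^t\|\lesssim(1+t)^{-\alpha},\qquad\|(A+\lambda)G_t\|\le2.\tag{5.11}$$
Since $\|(A+\lambda)^{-1/2}P(\mathcal T_{\mathbf x}+\lambda)^{1/2}\|\le1$, we also have
$$\|G_tPh\|_*\le2\|(\mathcal T_{\mathbf x}+\lambda)^{-1/2}h\|.\tag{5.12}$$

The mean iterate $g_t=\mathbb E_{\mathbf J}f_t$ satisfies
$$g_{t+1}=g_t-P\mathcal T_{\mathbf x}(g_t-f)+P\nu,\qquad\nu=\frac1n\sum_i(y_i-f(x_i))K_{x_i},$$
and $\mathbb E_{\mathbf J}\|f_T-f\|_\rho^2=\mathbb E_{\mathbf J}\|f_T-g_T\|_\rho^2+\|g_T-f\|_\rho^2$.

**Computational variance.** Let $\mathcal E_{\mathbf z}$ be the empirical risk and $V_t=\mathbb E_{\mathbf J}\|f_t-g_t\|_*^2$. The difference $f_{t+1}-g_{t+1}$ equals $(I-A)(f_t-g_t)$ plus a martingale difference whose conditional second moment is at most $\mathcal E_{\mathbf z}(f_t)/b$. Gradient descent with unit step does not increase $\mathcal E_{\mathbf z}$, so
$$\mathbb E_{\mathbf J}\mathcal E_{\mathbf z}(f_t)\le\mathcal E_{\mathbf z}(g_t)+V_t\le1+V_t.$$
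By (5.11),
$$V_t\lesssim\frac1b\sum_{j<t}\frac{1+V_j}{t-j}\le\lambda^{2r}\Big(1+\max_{j\le T}V_j\Big).$$
For large $n$, this implies $V_T\lesssim\lambda^{2r}$.

**Sample variance.** By (5.8) and (5.12), $\|G_TP\nu\|_*^2\le12\|(\mathcal T+\lambda)^{-1/2}\nu\|^2$. The expectation of the right side is at most $12\mathcal N(\lambda)/n\lesssim\lambda^{2r}$.

**Projected bias for $r\le1$.** Solving the recursion gives
$$g_T-f-G_TP\nu=-(I-A)^TPf+G_TP\mathcal T_{\mathbf x}Qf-Qf.$$
By (c) and (5.8), $\|(A+\lambda)^{-\zeta}P\mathcal T^\zeta\|\le\sqrt3$. So by (5.11), the first term has $L^2_\rho$-norm $\lesssim\lambda^r$. By (c) and (5.9), $\|Qf\|\lesssim\mu^\zeta$. Then (5.9) and (5.12) bound the other two terms by a constant times $\mu^r$.

**Projected bias for $r>1$.** We compare with population gradient descent. Let $d_t=(I-\mathcal T)^tf$ and $u_t=f-d_t=\sum_{j<t}\mathcal Td_j$. Then $\|d_t\|_\rho\lesssim(1+t)^{-r}$, which is summable. The sequence $\delta_t=g_t-Pu_t$ starts at zero and obeys
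$$\delta_{t+1}=(I-A)\delta_t+P\big[\nu+(\mathcal T_{\mathbf x}-\mathcal T)d_t+\mathcal T_{\mathbf x}Qu_t\big].$$
Solve this recursion, exchange sums in the last term, and use $g_T-f=\delta_T-Qu_T-d_T$. The result is
$$g_T-f-G_TP\nu=-d_T+\sum_{j<T}(I-A)^{T-1-j}P(\mathcal T_{\mathbf x}-\mathcal T)d_j+\sum_{j<T}\big(G_{T-1-j}P\mathcal T_{\mathbf x}-I\big)Q\mathcal Td_j.$$

We bound the three terms in $L^2_\rho$. The first is $\lesssim\lambda^r$. For the second, $\mathbb E\|(\mathcal T_{\mathbf x}-\mathcal T)d_j\|^2\le\|d_j\|_\rho^2/n$. By (5.11) and Minkowski's inequality, its root mean square on the event (5.8) is
$$\lesssim n^{-1/2}\sum_{j<T}(1+j)^{-r}\lesssim n^{-1/2}\lesssim\lambda^r.$$
By (5.9) and (5.12), the third is $\lesssim\mu\sum_j\|d_j\|_\rho\lesssim\mu$.

In both cases the total error is $\lesssim\lambda^{2r}+\mathbb E\mu^{2\min(r,1)}$, and (5.10) completes the proof. ∎

### 5.6 Minimax Lower Bound and Consequences

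*Proof of Theorem 3.2 (II).* Let $d$ be a multiple of four and $\epsilon=\frac12d^{1-1/\gamma}$. Since $\phi$ decreases continuously from $1$ to $0$, there is a regular simplex in $\ell^2$, with vertices labelled by $[d]$, on which $K(i,j)=1-\epsilon+\epsilon\mathbf 1_{i=j}$. Give vertex $i$ a mass $q_i\le2/d$. Then
$$\mathcal Lh(i)=(1-\epsilon)\sum_jq_jh(j)+\epsilon q_ih(i).$$
The top eigenvalue $\lambda_1$ lies in $[1/2,1]$. The others are at most $\epsilon\max_iq_i\le d^{-1/\gamma}$. Hence $\mathcal N(\lambda)\le\lambda^{-\gamma}\operatorname{tr}\mathcal L^\gamma\le2\lambda^{-\gamma}$. Throughout, $y\in\{-1,1\}$ has conditional mean $f$.

**The term in $m$.** Take $d=4m$ and split the vertices into two halves.

If $r\le1$, use uniform masses and let $f=\pm(\epsilon/d)^r$ on the two halves. This is an eigenfunction with eigenvalue $\epsilon/d$, so it satisfies Assumption 3.

If $r>1$, use the masses $1/(2d)$ on one half and $3/(2d)$ on the other. Let
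$$f(i)=\frac{2^{-r-2}}{\lambda_1-\epsilon q_i}.$$
The formula for $\mathcal L$ shows that this is a top eigenfunction. Its denominators lie in $[1/4,1]$, so $|f|\le1$ and $\|\mathcal L^{-r}f\|_\rho\le1$. Its two values differ by at least $2^{-r-2}\epsilon/d$.

In either case, $f$ is constant on each half, with a gap $\gtrsim m^{-\min(r,1)/\gamma}$. Fix the sample and the seed, and run the rule with all answers equal to $1-\epsilon$. It queries at most $m$ vertices and returns some number. This same number is its prediction at every vertex it did not query. In each half, those vertices have total mass at least $1/8$. The error is thus $\gtrsim m^{-2\min(r,1)/\gamma}$.

**The term in $n$.** Take $d=4\lceil n^{\gamma/(2r+\gamma)}\rceil$, uniform masses and $\beta=(\epsilon/d)^r\le1/2$. For each choice of $d/2$ signs, set $f(2i-1)=-f(2i)=\pm\beta$. All these targets satisfy Assumption 3. Changing one sign moves $f$ by $8\beta^2/d$ in squared norm, and the Kullback–Leibler divergence between the two laws of the sample is at most $8n\beta^2/d\le1/2$. Assouad's lemma [17, Theorem 2.12] gives an error $\gtrsim\beta^2\simeq n^{-2r/(2r+\gamma)}$.

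The larger of the two terms is at least $\mathcal R_{n,m}/2$. ∎

*Proof of Corollary 3.3.* Parts I and II follow by comparing the two terms of $\mathcal R_{n,m}$.

For Part III we have $\gamma r>1$. Choose $a\in(1/\gamma,r)$ and $\sigma_j=c_0j^{-a}$. By Theorem 3.1 (I), each nonzero target has error $\gtrsim n^{-2a/(2r+\gamma)}(\log n)^{1-4a}$, which exceeds the minimax rate by a power of $n$.

It remains to check (3.1). It is automatic for $\gamma=1$. For the kernel $e^{-\alpha(x-x')^2}$ under $N(0,\sigma_j)$, the eigenvalues are $(1-\beta_j)\beta_j^k$ for $k\ge0$, with $\beta_j\le2\alpha\sigma_j$ [14, Section 4.3.1]. The Gaussian kernels on the first $d$ coordinates are tensor products of these, and they converge to $K$ in $L^2(\rho_X\otimes\rho_X)$. Their eigenvalues therefore converge, and Fatou's lemma gives
$$\operatorname{tr}\mathcal L^\gamma\le\prod_j(1-\beta_j^\gamma)^{-1}.$$
Since $a\gamma>1$, this is at most $2$ for small $c_0$. ∎

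## A Proofs for Subsection 5.2

*Proof of Lemma 5.2.* For a fixed unit vector $c$, the entries of $Gc$ are independent centered Gaussians with variances in $[s,C_1s]$. By chi-square tail bounds, $sN/2\le\|Gc\|^2\le2C_1sN$ except with probability $2e^{-N/16}$.

There are $\binom nm\le e^{m\Lambda}$ maximal admissible supports. On the unit sphere of each, take an $\epsilon$-net with $\epsilon=1/(20\sqrt{C_1})$ and at most $(3/\epsilon)^{m+2}$ points. For large $C_0$, the two bounds hold on all the nets except with probability $e^{-2m\Lambda}\le n^{-2}$.

On this event, each corresponding submatrix has norm at most $\sqrt{2C_1sN}/(1-\epsilon)\le2\sqrt{C_1sN}$. Approximating an admissible unit vector $c$ by a net point gives $\|Gc\|\ge(2^{-1/2}-0.1)\sqrt{sN}\ge\frac12\sqrt{sN}$. ∎

*Proof of Lemma 5.3.* Let $\Omega$ have columns $\omega_1,\dots,\omega_{2q}$. Let $\Omega_1$ consist of its first $q$ rows and $\Omega_2$ of the rest, and put $\Sigma_2=\operatorname{diag}(\sigma_j)_{j>q}$. The columns of $\Sigma\Omega\Omega_1^\dagger$ lie in $W$, and they differ from the first $q$ columns of $\Sigma$ by $\Sigma_2\Omega_2\Omega_1^\dagger$. Hence
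$$\|P_W^\perp\Sigma\|_{HS}^2\le\|\Sigma_2\|_{HS}^2+\|\Sigma_2\Omega_2\Omega_1^\dagger\|_{HS}^2.$$
Given $\Omega_1$, the second moment of the last term is at most $3\|\Sigma_2\|_{HS}^4\|\Omega_1^\dagger\|_{HS}^4$. The quantity $\|\Omega_1^\dagger\|_{HS}^2=\operatorname{tr}(\Omega_1\Omega_1^\top)^{-1}$ is a sum of $q$ variables, each distributed as $1/\chi^2_{q+1}$. Its $L^2$-norm is therefore at most $q/\sqrt{(q-1)(q-3)}\le3$. The claim follows from $\|\Sigma_2\|_{HS}^2\lesssim q^{1-2a}$. ∎
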